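# Multiresolution estimation of a copula density from data with ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-based estimator of a $d$-variate copula density is constructed for random samples whose margins $F$ are unknown and arbitrary: continuous, discrete or mixed. On Besov balls of index $p\ge2$ and smoothness $s$ below the order of the method, its mean integrated squared error is at most of order $n^{-2s/(2s+d)}+\rho(F)$, where $\rho(F)$ is an explicit function of the masses of the atoms. For every $F$ this is the minimax rate, even among estimators to which $F$ is revealed. The procedure uses neither $s$, $p$ nor the radius of the ball, and the density may be unbounded. The same conclusion holds for $1\le p<2$ when $s-d/p+d/2>sd/(2s+d)$. For the other bivariate balls with $s>2/p-1$, the rate with unknown margins is found up to a factor $\log^3n$. On Hölder balls of known smoothness, the minimax rate of the largest pointwise error is also determined.

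*Key words:* Copulas; Minimax Rates; Ranks; Ties; Wavelets.

## 1 Introduction

Copulas allow the dependence between several risks to be studied apart from their individual behavior. By the theorem of Sklar (1959), a distribution function in dimension $d\ge2$ with margins $F=(F_1,\dots,F_d)$ can be written as

$$H(x_1,\dots,x_d)=C\{F_1(x_1),\dots,F_d(x_d)\}\tag{1}$$

for some copula $C$. Suppose that $C$ has a density $c$, to be estimated from a random sample of size $n$ from $H$. When $c$ lies in a Besov ball of smoothness $s$ and index $p$, put

$$s^*=s-d\,(1/p-1/2)_+ .$$

For $d=2$, $s^*>0$ and continuous margins, Genest et al. (2008, Theorem 2) bound the mean integrated squared error (MISE) of a rank-based wavelet estimator by a multiple of $n^{-s^*/(1+s^*)}$. They give the same bound for the pointwise error when $p=\infty$. Their resolution level depends on $s^*$.

In practice, the margins are often discontinuous. Claims are rounded, capped or equal to zero, and some variables are counts. Even the LOSS/ALAE data used to illustrate the wavelet estimator contain many ties (Bücher and Kojadinovic, 2015). In such cases, (1) determines $C$ only on the closure of the product of the ranges of the margins (Genest and Nešlehová, 2007). Smoothness restricts the behavior of $c$ elsewhere, but it does not remove the ambiguity.

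This paper measures the ambiguity and gives an estimator that loses no more than is necessary. The main result is that

$$\inf_{\check c}\ \sup_c\ \mathrm{MISE}(\check c,c)\asymp n^{-2s/(2s+d)}+\rho(F)\tag{2}$$

for every $F$, with constants free of $n$ and $F$, provided that

$$s^*>sd/(2s+d).\tag{3}$$

The supremum is over the Besov ball, and $\rho(F)$ is given explicitly in (7). Condition (3) is automatic if $p\ge2$ or $s\ge d/p$.

Section 2 describes a multiresolution analysis suited to an incomplete grid, and Section 3 turns it into an estimator. The function classes are introduced in Section 4 and the results are stated in Section 5. Section 6 treats some typical patterns of ties. The proofs are collected in the Appendix.

The closest earlier work is that of Autin et al. (2010). For bounded copula densities and continuous margins, their thresholding rules attain the rate $(\log n/n)^{2s/(2s+d)}$ adaptively, and the exponent in (3) appears in their maxisets. Continuous margins are also the setting of the estimators of Geenens et al. (2017), Ngounou Bakam and Pommeret (2020), and Seck and Mamane (2023). Work on ties has dealt with the checkerboard copula (Genest et al., 2014), with tests (Kojadinovic, 2017) and with parametric families (Nasri and Rémillard, 2023). Ordinary density estimation from binned data was studied by Scott and Sheather (1985) and Koo and Kooperberg (2000), among others. There the bins are known. On the copula scale they are unknown, and they may have very different sizes.

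Compared with the theorem of Genest et al. (2008), the present results bring three gains:

1. No assumption is made on the margins, and under (3) the cost of ties is determined for each $F$ separately.
2. Under (3), one estimator attains (2) for all $p$ and all $s$ below its order, with no logarithmic loss and no boundedness assumption.
3. For $d=2$, continuous margins, $p<2$ and $s^*>0$, the bound $n^{-s^*/(1+s^*)}$ is improved by a power of $n$. This parallels the gain of nonlinear over linear methods found by Donoho et al. (1996) for direct observations.

## 2 Multiresolution analysis on an incomplete grid

Fix an integer $k\ge1$, the order of the method, and let $\eta=1/\{4(k+1)\}$. Unless otherwise stated, a polynomial has degree less than $k$ in each variable. Denote by $P_j$ the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomial on each dyadic cube of side $2^{-j}$. These are the trends of the multiwavelet basis of Alpert (1993).

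In the presence of ties, integrals of $c$ can be estimated only over certain rectangles. The operator $P_j$ will therefore be replaced by one that recovers a polynomial from a few integrals, in the spirit of the average-interpolation of Donoho (1994).

Let $\mathcal T\subset[0,1]$ be a finite set containing $0$ and $1$. Its *gaps* are the components of $[0,1]\setminus\mathcal T$. Assume that no gap is longer than $2\eta$. Start from $\mathcal P_0=\{[0,1]\}$, and obtain the partition $\mathcal P_j$ from $\mathcal P_{j-1}$ by the following rule:

> An interval $I$ is cut in half if every gap that meets it has length at most $\eta|I|$. Otherwise it is left as it is.

An interval that is left once is left for good, so those cut at step $j$ have length $2^{-(j-1)}$. By induction, every gap meeting $I\in\mathcal P_j$ has length at most $2\eta|I|$.

For $I\in\mathcal P_j$ and $a=0,\dots,k$, let $t_a$ be the smallest point of $\mathcal T$ not below $\inf I+a|I|/(k+1)$. These points lie in $I$ and are at least $2\eta|I|$ apart. The $k$ intervals $(t_{a-1},t_a]$ are the *cells* of $I$.

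For each cell $B$ of $I$, let $\phi_B$ vanish outside $I$ and be the polynomial on $I$ with integral $1$ over $B$ and $0$ over the other cells. It is the derivative of a Lagrange interpolant of degree at most $k$ at $t_0,\dots,t_k$. Hence $|\phi_B|\le K_0/|I|$. Here and below, $K_0$ denotes a positive constant that depends only on $d$ and $k$ and may change from line to line.

Now take one such set $\mathcal T_l$ for each coordinate $l$, with partitions $\mathcal P_{lj}$. Let $\mathcal R_j$ be the product partition of $[0,1]^d$. A cell of level $j$ is a product $B=B_1\times\dots\times B_d$ of univariate cells, and $\phi_B$ is the corresponding tensor product. Write $\mathcal B_j$ for the set of these cells and define

$$Q_jf=\sum_{B\in\mathcal B_j}\Big(\int_Bf\Big)\phi_B .$$

Then $Q_j=Q_{1j}\cdots Q_{dj}$, where $Q_{lj}$ is the univariate operator acting on the $l$th variable.

Write $\|f\|_E^2=\int_Ef^2$. Three properties will be used.

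**(P1)** Each $R\in\mathcal R_j$ contains $k^d$ cells of level $j$, and for all real numbers $z_B$,

$$\Big\|\sum_{B\in\mathcal B_j}z_B\phi_B\Big\|_R^2\le K_0\sum_{B\in\mathcal B_j,\ B\subset R}z_B^2/|B| .$$

**(P2)** The operator $Q_j$ acts separately on each $R\in\mathcal R_j$. It reproduces polynomials there, and its norm on $L^q(R)$ is at most $K_0$ for $1\le q\le\infty$. The same holds for $Q_{lj}$ on each $I\in\mathcal P_{lj}$.

**(P3)** One has $(Q_j-Q_{j-1})P_{j-1}=0$.

The first two follow from the definition of $\phi_B$ and the bound $|\phi_B|\le K_0/|R|$. For the third, take a univariate function that is polynomial on each dyadic interval of length $2^{-(j-1)}$. On an interval cut at step $j$, both $Q_{lj}$ and $Q_{l,j-1}$ reproduce it. On the other intervals the two operators coincide. Taking tensor products gives (P3).

## 3 Estimation procedure

Let $X_1,\dots,X_n$ be the sample, with $n\ge2$, and put $N=\lfloor n/2\rfloor$. One half of the data builds the cells and the other half estimates their masses. Let $j_0$ and $J$ be the largest integers such that

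$$2^{j_0}\le n^{1/(2k+d)},\qquad 2^{Jd}\le n/\log^2n .$$

Set $\lambda_j(i)=\log(e\,k^d2^{jd}/i)$ and fix a constant $\kappa>0$. The steps are as follows.

1. Compute the empirical distribution function $\hat F_l$ of $X_{1l},\dots,X_{Nl}$, and let $\mathcal T_l$ be its range. If some gap is longer than $2\eta$, set all the estimates below equal to $1$ and stop. Otherwise, construct the partitions and cells of Section 2.

2. For each cell $B=\prod_l(t_l,t_l']$, compute
$$\hat\pi_B=\frac1N\sum_{i=N+1}^{2N}\mathbf 1\big\{\hat F_l^{-1}(t_l)<X_{il}\le\hat F_l^{-1}(t_l')\text{ for all }l\big\},$$
where $\hat F_l^{-1}(0)=-\infty$. Form the trends and the details
$$\hat c_j=\sum_{B\in\mathcal B_j}\hat\pi_B\phi_B,\qquad\hat\Delta_j=\hat c_j-\hat c_{j-1}.$$

3. For $j_0<j\le J$ and $R\in\mathcal R_{j-1}$, let $v_R=1+\max_B\hat\pi_B/|B|$, the maximum being over the cells of levels $j-1$ and $j$ contained in $R$. Sort these weights as $v_{(1)}\ge v_{(2)}\ge\cdots$ and put
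$$\mathrm{pen}_j(\nu)=\frac\kappa n\sum_{i=1}^{\nu}v_{(i)}\lambda_j(i).$$

4. Choose $S_j\subset\mathcal R_{j-1}$ to maximize $\|\hat\Delta_j\|_S^2-\mathrm{pen}_j(\#S)$, using any fixed rule if there are several maximizers. A set $S$ of rectangles is identified with its union.

5. Return
$$\hat c=\hat c_{j_0}+\sum_{j_0<j\le J}\hat\Delta_j\mathbf 1_{S_j}.$$

Only comparisons between observations of the same variable are used. Thus $\hat c$ is a function of the ranks, with ties left unbroken. Step 4 amounts to sorting the numbers $\|\hat\Delta_j\|_R$. Its penalty is a weighted form of those of Birgé and Massart (2001) and Abramovich et al. (2006).

The square-integrable copula densities form a closed convex subset of $L^2$. Projecting $\hat c$ onto this set gives a genuine copula density whose quadratic loss is no larger.

## 4 Mathematical framework

Write $X_{il}=F_l^{-1}(U_{il})$, where $U_1,\dots,U_n$ are independent with density $c$, and $F_1,\dots,F_d$ are arbitrary distribution functions. Each $X_i$ then has distribution (1).

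It is assumed throughout that

$$0<s<k,\qquad1\le p\le\infty,\qquad s^*>0,\qquad M>0.$$

Let $\omega_k(f,t)_p$ be the modulus of smoothness of order $k$ in $L^p([0,1]^d)$. The Besov ball $\mathcal C^s_p(M)$ consists of the copula densities such that

$$\|c-1\|_p+\sup_{0<t\le1}t^{-s}\omega_k(c,t)_p\le M .$$

When $p=\infty$, the continuous version of $c$ is taken. The letter $K$ denotes a positive constant depending only on $d,k,s,p,M,\kappa$ and on auxiliary exponents, which are later chosen in terms of these. It never depends on $n$, $c$ or $F$. The same applies to the constants implicit in $\asymp$.

The following approximation and embedding results are classical; see Johnen and Scherer (1977), DeVore and Popov (1988) and Triebel (1992). For $c\in\mathcal C^s_p(M)$,

$$\|c-P_jc\|_p\le K2^{-js},\qquad\|c-P_jc\|_2\le K2^{-js^*},\tag{4}$$

$$\|c\|_q\le K\quad\text{whenever}\quad(1/p-s/d)_+<1/q\le1 .\tag{5}$$

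If $0<\sigma<1$, $\sigma\le s^*$ and $0<\delta\le1$, there is a function $g\in C^1([0,1]^d)$ with

$$\|c-g\|_2+\delta\|\nabla g\|_2\le K\delta^\sigma .\tag{6}$$

For such $\sigma$ and $p=\infty$, one also has $|c(u)-c(u')|\le K|u-u'|^\sigma$. Finally, $\mathcal C^s_p(M)\subset\mathcal C^{s_1}_{p_1}(KM)$ if $p_1\ge p$, $s_1>0$ and $s_1-d/p_1=s-d/p$.

It remains to define the cost of ties. Let $m_F$ be the largest mass of an atom of any margin, with $m_F=0$ if there is none. For $j\ge0$, let $w_{lj}$ be the total mass of those atoms of $F_l$ whose individual mass lies in $(2^{-j-1},2^{-j}]$. For $p\ge2$, let $p'\in[1,2]$ be the conjugate exponent, and put

$$\Gamma_j(0)=0,\qquad\Gamma_j(w)=\min\big\{2^{-2js}w^{1-2/p},\ 2^{-jsp'}w^{2-p'}\big\}\quad(w>0).$$

Then define

$$\rho(F)=\begin{cases}\displaystyle\max_{1\le l\le d}\ \sum_{j\ge0}\Gamma_j(w_{lj})&\text{if }p\ge2,\\[2mm] m_F^{2s^*}&\text{if }p<2.\end{cases}\tag{7}$$

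This quantity vanishes if and only if all the margins are continuous.

## 5 Optimality results

For an estimator $\check c$, write

$$\mathrm{MISE}_F(\check c,c)=E_{c,F}\|\check c-c\|_2^2,\qquad\mathrm{PTW}_F(\check c,c)=\sup_{u\in[0,1]^d}E_{c,F}\{\check c(u)-c(u)\}^2 .$$

The first result shows what cannot be avoided. Its infima are over all estimators, which need not be rank-based and may depend on $F$, $s$, $p$ and $M$.

**Theorem 1.** *Let $F$ be any vector of margins and let $n\ge2$.*

*(a) There are $c_+,c_-\in\mathcal C^s_p(M)$ that give the same distribution (1) and satisfy $\|c_+-c_-\|_2^2\ge\rho(F)/K$.*

*(b) One has*

$$\inf_{\check c}\sup_{c\in\mathcal C^s_p(M)}\mathrm{MISE}_F(\check c,c)\ge\{n^{-2s/(2s+d)}+\rho(F)\}/K .$$

*(c) If $p<2$, there are margins $F'$ with $\max_l\|F_l'-F_l\|_\infty\le n^{-1/2}$ and $m_{F'}\le2m_F$ such that*

$$\inf_{\check c}\max_{G\in\{F,F'\}}\sup_{c\in\mathcal C^s_p(M)}\mathrm{MISE}_G(\check c,c)\ge n^{-s^*}/K .$$

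The main theorem gives the corresponding upper bound.

**Theorem 2.** *There is $\kappa_0$, depending only on $d$ and $k$, such that the estimator $\hat c$ of Section 3 with $\kappa\ge\kappa_0$ has the following property. For all $s,p,M$ as in Section 4, all margins $F$ and all $n\ge2$,*

$$\sup_{c\in\mathcal C^s_p(M)}\mathrm{MISE}_F(\hat c,c)\le K\{r_n+\rho(F)\},$$

*where $r_n=n^{-2s/(2s+d)}$ if (3) holds, and $r_n=n^{-2s^*/d}\log^3n$ otherwise.*

Under (3), Theorems 1(b) and 2 prove (2). Thus $\hat c$ is minimax, up to a constant, for each $F$ separately.

If $d=2$ and (3) fails, consider any set of margins that contains $F$ and $F'$ and has no atom heavier than $2m_F$. The minimax risk over this set lies between $\{n^{-s^*}+\rho(F)\}/K$ and $K\{n^{-s^*}\log^3n+\rho(F)\}$. Hence all pairs $(s,p)$ considered by Genest et al. (2008) are covered, up to a logarithmic factor in this last case.

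The two theorems also explain the meaning of $\rho(F)$. If two members of the ball give the same distribution (1), their squared distance is at most $4K\{r_n+\rho(F)\}$ for every $n$. Let $n\to\infty$ and use Theorem 1(a). It follows that $\rho(F)$ is, up to constants, the largest squared distance between two members of the ball that no amount of data can separate. Condition (3) is not needed for this.

For the pointwise error, a single trend suffices. Define $j^*$ by

$$2^{j^*}\le n^{1/(2s+d)}<2^{j^*+1}.$$

**Theorem 3.** *Let $p=\infty$ and $0<s<k$. For all margins $F$ and all $n\ge2$,*

$$\inf_{\check c}\sup_{c\in\mathcal C^s_\infty(M)}\mathrm{PTW}_F(\check c,c)\asymp\sup_{c\in\mathcal C^s_\infty(M)}\mathrm{PTW}_F(\hat c_{j^*},c)\asymp n^{-2s/(2s+d)}+m_F^{2s}.$$

## 6 Illustrations

As a first example, consider rounded data. Suppose that one margin takes $L$ equally likely values and that no margin has a heavier atom. Then $\rho(F)\asymp L^{-2s^*}$. Under (3), the rate for continuous margins survives if and only if $L$ is at least of order $n^{s/\{s^*(2s+d)\}}$. When $d=s=2$ and $p\ge2$, a number of distinct values of order $n^{1/6}$ is therefore enough.

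Next suppose that there is a single atom, of mass $m$, as with a zero-inflated claim. Formula (7) gives three regimes:

| Range of $(s,p)$ | Order of $\rho(F)$ |
|---|---|
| $p\ge2$ and $sp\ge1$ | $m^{2s+1-2/p}$ |
| $p\ge2$ and $sp<1$ | $m^{(sp+p-2)/(p-1)}$ |
| $p<2$ | $m^{2s+d-2d/p}$ |

The atom hides the variation of $c$ across a slab of width $m$. In the first regime, the least favorable perturbation spreads along the slab. In the third, it concentrates near a cube of side $m$. The second regime is due to the uniform margins, which force the slab to have mass $m$.

Finally, take $p=\infty$. Then $\rho(F)\asymp\sum m^{2s+1}$, the sum being over the masses of all atoms. This may be compared with breaking ties at random. That practice targets the checkerboard density, which is constant in $u_1$ across each jump interval of $F_1$. Every function with this property is at squared distance at least $(\theta^2/9)\sum m^3$ from the smooth copula density $1+\theta(2u_1-1)(2u_2-1)$, where the sum is now over the atoms of $F_1$. The limiting error of a method that is consistent for the checkerboard density thus does not benefit from smoothness beyond $s=1$.

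## 7 Discussion

Under (3), arbitrary margins add one explicit term to the minimax risk of copula density estimation, and a single rank-based procedure attains the resulting rate.

Some questions remain. When (3) fails, the bounds differ by a logarithmic factor for $d=2$, and they may differ by a power of $n$ for $d\ge3$. The pointwise estimator uses the value of $s$. The constants $\eta$ and $\kappa_0$ were chosen to suit the proofs, and they would need calibration before use on samples of moderate size. No numerical study is reported here.

## Appendix

Put $\delta=(\log n/n)^{1/2}$. Theorem 2 rests on the following bound.

**Proposition 1.** *Suppose that $s^*\ge sd/(2s+d)$, $0<\sigma<1$ and $\sigma\le s^*$. There are $\kappa_0$ and $n_0$, depending only on $d$ and $k$, such that for $\kappa\ge\kappa_0$, $n\ge n_0$, any $F$ and any $c\in\mathcal C^s_p(M)$,*

$$\|\hat c-c\|_2^2\le K\big\{n^{-2s/(2s+d)}+\rho(F)+2^{-2Js^*}+\delta^{2\sigma}\log^2n\big\}$$

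*with probability at least $1-K_0n^{-3}$.*

To deduce Theorem 2, note that $\|\hat c_j\|_\infty\le K_02^{jd}$, so that $\|\hat c\|_\infty\le K_0n$. Also $\|c\|_2\le K$ by (5). The exceptional event therefore contributes at most $K/n$ to the risk, and the values $n<n_0$ are absorbed in $K$. Moreover, $2^{-2Js^*}\le K(\log^2n/n)^{2s^*/d}$.

If (3) holds, choose $\sigma$ with $2s/(2s+d)<\sigma<\min(1,2s^*/d)$. This is admissible because $d\ge2$. The last two terms in Proposition 1 are then at most $Kr_n$.

If (3) fails, then $p<2$. Define $s_1\in(s^*,s]$ by $2s_1/(2s_1+d)=2s^*/d$, and $p_1\in[p,2)$ by $s_1-d/p_1=s-d/p$. The pair $(s_1,p_1)$ has the same $s^*$ and the same $\rho(F)$ as $(s,p)$. Apply Proposition 1 to the larger ball $\mathcal C^{s_1}_{p_1}(KM)$, with $\sigma=2s^*/d<1$. This gives the stated bound.

### A.1 Proof of Proposition 1

#### A.1.1 First step: Locating the cells

Let $\mu_l$ be the empirical measure of $U_{1l},\dots,U_{Nl}$. Apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\dots,1\}$, and enclose any other interval between two of these, the inner one being possibly empty. This gives an event $\Omega$, of probability at least $1-K_0n^{-3}$, on which

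$$\big|\mu_l(A)-|A|\big|\le K_0(\delta|A|^{1/2}+\delta^2)$$

for every $l$ and every interval $A\subset[0,1]$. On $\Omega$, it follows that $|A|\le2\mu_l(A)+K_0\delta^2$. Since $2^J\delta^2\le n^{-1/2}$, one gets, for $n\ge n_0$,

$$\Big|\frac{|A|}{\mu_l(A)}-1\Big|\le\frac{K_0\delta}{\mu_l(A)^{1/2}}\le\frac12\qquad\text{whenever }\mu_l(A)\ge\eta2^{-J}.\tag{8}$$

From now on, condition on $U_1,\dots,U_N$ and assume that $\Omega$ occurs.

A gap of $\mathcal T_l$ is the jump interval of $\hat F_l$ at some point $x$. Its length is $\hat m=\mu_l(A)$, where $A=\{u:F_l^{-1}(u)=x\}$ is an interval of length $F_l(x)-F_l(x-)$. By (8),

$$\text{a gap of length }\hat m\ge\eta2^{-J}\text{ comes from an atom of mass in }[\hat m/2,2\hat m].\tag{9}$$

Distinct gaps come from distinct atoms. In particular, if the procedure stops at Step 1, then $m_F\ge\eta$. In that case $\rho(F)\ge1/K$ and the proposition holds. Assume henceforth that the procedure does not stop.

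For a cell $B=\prod_l(t_l,t_l']$ of level $j\le J$, put

$$B^\circ=\prod_lB_l^\circ,\qquad B_l^\circ=\big(F_l\circ\hat F_l^{-1}(t_l),\ F_l\circ\hat F_l^{-1}(t_l')\big].$$

One has $X_{il}\le x$ if and only if $U_{il}\le F_l(x)$. Hence $\hat\pi_B$ is the frequency of $B^\circ$ among $U_{N+1},\dots,U_{2N}$. For the same reason, $\mu_l\{(0,F_l\circ\hat F_l^{-1}(t)]\}=t$ for $t\in\mathcal T_l$.

It follows that the endpoints of $B_l^\circ$ are within $K_0\delta$ of those of $B_l$. As $\mu_l(B_l^\circ)=|B_l|\ge2\eta2^{-j}$, inequality (8) applies to $B_l^\circ$. At a given level, the sets $B^\circ$ are disjoint.

Define

$$\pi_B=\int_{B^\circ}c,\qquad\tilde\pi_B=\frac{|B|}{|B^\circ|}\,\pi_B,\qquad\tilde c_j=\sum_{B\in\mathcal B_j}\tilde\pi_B\phi_B .$$

If $\ell_B$ is the length of the shortest side of $B$, then (8) gives

$$|\pi_B-\tilde\pi_B|\le K_0\,\delta\,\ell_B^{-1/2}\pi_B .\tag{10}$$

#### A.1.2 Second step: Bounding the bias due to ties

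The aim of this step is to show that

$$\|c-Q_Jc\|_2^2\le K\{2^{-2Js^*}+\rho(F)\}.\tag{11}$$

One has $c-Q_Jc=\sum_lQ_{1J}\cdots Q_{l-1,J}(c-Q_{lJ}c)$. By (P2), it is enough to bound $\|c-Q_{lJ}c\|_2^2$ for a fixed $l$.

Let $E_i$ be the union of the slabs $\{u:u_l\in I\}$ over the intervals $I\in\mathcal P_{lJ}$ of length $2^{-i}$. On $E_i$, the operator $Q_{lJ}$ reproduces $P_ic$. Hence

$$\|c-Q_{lJ}c\|_2^2\le K\sum_{i=0}^J\|c-P_ic\|_{E_i}^2 .$$

By (4), the term $i=J$ is at most $K2^{-2Js^*}$.

Let $i<J$. An interval of $\mathcal P_{lJ}$ of length $2^{-i}$ was left uncut, so it meets a gap with length in $(\eta2^{-i},2\eta2^{-i}]$. Each such gap meets at most two of these intervals. By (9), it comes from an atom with mass in $[\eta2^{-i-1},4\eta2^{-i}]$. Consequently, for an integer $h_0$ depending only on $k$,

$$|E_i|\le K_0\max_{i\le h\le i+h_0}w_{lh},\qquad E_i\ne\emptyset\ \Longrightarrow\ 2^{-i}\le K_0m_F .\tag{12}$$

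If $p<2$, then (4) and the second part of (12) bound the sum over $i<J$ by $Km_F^{2s^*}$.

Suppose that $p\ge2$, and write $f=c-P_ic$. The set $E_i$ is a union of dyadic cubes of side $2^{-i}$, and $P_i$ has norm at most $K_0$ on $L^1$ of each of them. Because the $l$th margin of $c$ is uniform,

$$\int_{E_i}|f|\le K_0\int_{E_i}c=K_0|E_i| .$$

Two applications of Hölder's inequality, together with (4), yield

$$\|f\|_{E_i}^2\le\min\Big\{\|f\|_p^2\,|E_i|^{1-2/p},\ \|f\|_p^{p'}\Big(\int_{E_i}|f|\Big)^{2-p'}\Big\}\le K\,\Gamma_i(|E_i|)$$

whenever $E_i\ne\emptyset$. The function $\Gamma_i$ is nondecreasing, with $\Gamma_i(tw)\le t\,\Gamma_i(w)$ for $t\ge1$ and $\Gamma_i\le2^{2s(h-i)}\Gamma_h$ for $h\ge i$. By (12), therefore,

$$\Gamma_i(|E_i|)\le K\sum_{h=i}^{i+h_0}\Gamma_h(w_{lh}).$$

Summing over $i<J$ proves (11).

#### A.1.3 Third step: Bounding the effect of displaced cells

Fix $j\le J$, and let $E$ be the union of the cells of level $j$. Let $T$ map each cell $B$ onto $B^\circ$, in an increasing affine way in each coordinate. Then $\tilde\pi_B=\int_Bc\circ T$. By (P1) and the Cauchy–Schwarz inequality,

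$$\|\tilde c_j-Q_jc\|_2\le K\|c\circ T-c\|_E .$$

The $l$th component of $T$ is an increasing function of $u_l$, with slopes at least $1/2$, and $|T(u)-u|\le K_0\delta$. For $0\le t\le1$, the map $T_t(u)=(1-t)u+tT(u)$ is thus one-to-one from $E$ into the unit cube, with Jacobian at least $2^{-d}$. So $\|f\circ T_t\|_E\le2^{d/2}\|f\|_2$ for every $f$.

Take $g$ as in (6), and write

$$g\{T(u)\}-g(u)=\int_0^1\nabla g\{T_t(u)\}\cdot\{T(u)-u\}\,dt .$$

It follows that

$$\|\tilde c_j-Q_jc\|_2\le K(\|c-g\|_2+\delta\|\nabla g\|_2)\le K\delta^\sigma .\tag{13}$$

#### A.1.4 Fourth step: Analyzing the selection rule

For each cell $B$, let

$$\zeta_B=\frac{n(\hat\pi_B-\tilde\pi_B)^2}{\pi_B+|B|}.$$

The next lemma, proved in Section A.2, controls the sampling error and the error in the cell volumes at the same time. Its constants do not depend on $c$, which is why $\kappa_0$ does not either.

**Lemma 1.** *For $n\ge n_0$, the following statements hold for all $j_0\le j\le J$, with conditional probability at least $1-K_0n^{-3}$.*

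*(i) For every $B\in\mathcal B_j$, the ratio $(\hat\pi_B+|B|)/(\pi_B+|B|)$ lies in $[1/2,2]$.*

*(ii) For every $i$, the $i$th largest of the numbers $\zeta_B$, $B\in\mathcal B_j$, is at most $K_0\lambda_j(i)$.*

Assume that this event occurs. At the coarsest level, (P1) gives

$$\|\hat c_{j_0}-\tilde c_{j_0}\|_2^2\le\frac Kn\sum_{B\in\mathcal B_{j_0}}\Big(1+\frac{\pi_B}{|B|}\Big)\zeta_B\le\frac{K2^{j_0d}\log n}{n}\le Kn^{-2s/(2s+d)},\tag{14}$$

because $\sum_B\pi_B\le1$ and $s<k$.

Now fix $j_0<j\le J$, and write $\theta=\tilde c_j-\tilde c_{j-1}$ and $\xi=\hat\Delta_j-\theta$. For $R\in\mathcal R_{j-1}$, let $\zeta_R$ be the maximum of $\zeta_B$ over the cells of levels $j-1$ and $j$ contained in $R$. By (P1) and Lemma 1(i),

$$\|\xi\|_R^2\le K_0v_R\zeta_R/n .$$

Among any $i$ rectangles, at least $\lceil i/2\rceil$ attain their maximum at the same level. Since $\lambda_j(\lceil i/2\rceil)\le2\lambda_j(i)$, Lemma 1(ii) shows that the $i$th largest $\zeta_R$ is at most $K_0\lambda_j(i)$. By the rearrangement inequality, there is therefore $\kappa_0=\kappa_0(d,k)$ such that, for $\kappa\ge\kappa_0$,

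$$4\|\xi\|_S^2\le\mathrm{pen}_j(\#S)\qquad\text{for all }S\subset\mathcal R_{j-1}.\tag{15}$$

Put $\hat\theta=\hat\Delta_j\mathbf 1_{S_j}$ and $\theta_S=\theta\mathbf 1_S$. The definition of $S_j$ implies that

$$\|\hat\Delta_j-\hat\theta\|_2^2+\mathrm{pen}_j(\#S_j)\le\|\hat\Delta_j-\theta_S\|_2^2+\mathrm{pen}_j(\#S).$$

Expanding the squares, one finds

$$\|\hat\theta-\theta\|_2^2\le\|\theta\|_{S^c}^2+2\langle\xi,\hat\theta-\theta_S\rangle+\mathrm{pen}_j(\#S)-\mathrm{pen}_j(\#S_j).$$

As $\hat\theta-\theta_S$ vanishes outside $S\cup S_j$,

$$2\langle\xi,\hat\theta-\theta_S\rangle\le4\|\xi\|_S^2+4\|\xi\|_{S_j}^2+\tfrac12\|\hat\theta-\theta\|_2^2+\tfrac12\|\theta\|_{S^c}^2 .$$

In view of (15), this gives $\|\hat\theta-\theta\|_2^2\le3\|\theta\|_{S^c}^2+4\,\mathrm{pen}_j(\#S)$.

Let $\Delta_j=Q_jc-Q_{j-1}c$. By (13), $\|\theta-\Delta_j\|_2\le K\delta^\sigma$. Hence

$$\|\hat\Delta_j\mathbf 1_{S_j}-\Delta_j\|_2\le K(e_j+\delta^\sigma),\qquad e_j^2=\min_S\big\{\|\Delta_j\|_{S^c}^2+\mathrm{pen}_j(\#S)\big\}.\tag{16}$$

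#### A.1.5 Fifth step: Summing over the levels

First consider the penalty. Let $x_0=(1/p-s/d)_+$, and take $x$ and $q$ with $x_0<1/q<x<1$. For a cell of level $j-1$ or $j$, Jensen's inequality and (8) give

$$(\pi_B/|B|)^q\le K2^{jd}\int_{B^\circ}c^q .$$

By (5) and Lemma 1(i), $\sum_Rv_R^q\le K2^{jd}$. Thus $v_{(i)}\le K(2^{jd}/i)^{1/q}$. Also $\lambda_j(i)\le K(2^{jd}/i)^{x-1/q}$ for $i\le2^{jd}$. Therefore

$$\mathrm{pen}_j(\nu)\le Kn^{-1}2^{jdx}\nu^{1-x}.\tag{17}$$

Next, (P3) shows that $\Delta_j=(Q_j-Q_{j-1})(c-P_{j-1}c)$. By (P2) and (4),

$$\|\Delta_j\|_p\le K2^{-js}.\tag{18}$$

For $j\le j^*$, the choice $S=\mathcal R_{j-1}$ gives $e_j^2\le K2^{jd}/n$. For $j>j^*$ and $p\ge2$, the choice $S=\emptyset$ gives $e_j^2\le K2^{-2js}$.

There remains the case $j>j^*$ and $p<2$. The number of rectangles retained will decrease geometrically with the level, as in Birgé and Massart (2000). Choose $x\in(x_0,1)$ and $\gamma$ such that

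$$\frac{dx}{1-x}<\gamma<\frac{2s^*}{2/p-1}.\tag{19}$$

This is clearly possible if $x_0=0$. Otherwise, write $\alpha=s/d$, so that $2s^*/d=1-2x_0$ and $2/p-1=2x_0+2\alpha-1$. At $x=x_0$, the inequality between the two ends of (19) reduces to $2x_0(1+\alpha)<1$. This holds, because the hypothesis $s^*\ge sd/(2s+d)$ means that $2x_0(1+2\alpha)\le1$. Any $x$ slightly above $x_0$ will then do.

The function $\Delta_j$ is polynomial on each rectangle of $\mathcal R_j$, and these rectangles have volume at least $2^{-jd}$. By (18) and the equivalence of norms on polynomials,

$$\Big(\sum_{R\in\mathcal R_{j-1}}\|\Delta_j\|_R^p\Big)^{1/p}\le K2^{jd(1/p-1/2)}\|\Delta_j\|_p\le K2^{-js^*}.$$

Write $j=j^*+h$ and $y=2^{j^*d-\gamma h}$. Let $S$ consist of the $\lfloor y\rfloor$ rectangles with the largest $\|\Delta_j\|_R$, or of all the rectangles if there are fewer. Each remaining rectangle satisfies $\|\Delta_j\|_R\le K2^{-js^*}y^{-1/p}$, so that $\|\Delta_j\|_{S^c}^2\le K2^{-2js^*}y^{1-2/p}$. Together with (17), this gives

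$$e_j^2\le K2^{-2j^*s}\,2^{-h\{2s^*-\gamma(2/p-1)\}}+K\frac{2^{j^*d}}n\,2^{-h\{\gamma(1-x)-dx\}} .$$

By (19), both terms decrease geometrically in $h$.

In all cases, then, $\sum_je_j\le Kn^{-s/(2s+d)}$. Finally,

$$\hat c-c=(\hat c_{j_0}-Q_{j_0}c)+\sum_{j_0<j\le J}(\hat\Delta_j\mathbf 1_{S_j}-\Delta_j)+(Q_Jc-c).$$

Since $J\le K_0\log n$, Proposition 1 follows from (11), (13), (14) and (16). ∎

### A.2 Proof of Lemma 1

The argument bounds all the order statistics of the noise at once, a device also used in sparse regression (Bellec et al., 2018).

Fix $j$, and put $z_B=\sqrt N(\hat\pi_B-\pi_B)/(\pi_B+|B|)^{1/2}$ for $B\in\mathcal B_j$. Choose $i$ cells and a sign for each. The signed sum of their $z_B$ equals

$$N^{-1/2}\sum_{a=N+1}^{2N}\{f(U_a)-Ef(U_a)\},\qquad f=\sum_B\pm\frac{\mathbf 1_{B^\circ}}{(\pi_B+|B|)^{1/2}} .$$

The sets $B^\circ$ are disjoint. Hence $Ef^2\le i$ and $\|f\|_\infty\le K_02^{Jd/2}\le K_0\sqrt n/\log n$.

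Take $t^2=\Lambda\lambda_j(i)$, where $\Lambda$ is a constant. As $\lambda_j(i)\le K_0\log n$, one has $t\|f\|_\infty\le\sqrt N$ for large $n$. By Bernstein's inequality, the signed sum exceeds $it$ with probability at most $\exp(-it^2/4)$.

The number of choices of cells and signs is at most $(2ek^d2^{jd}/i)^i\le\exp\{2i\lambda_j(i)\}$. Thus the $i$th largest $z_B^2$ exceeds $\Lambda\lambda_j(i)$ with probability at most

$$\exp\{-(\Lambda/4-2)\,i\lambda_j(i)\}.$$

Since $j\ge j_0$, one has $i\lambda_j(i)\ge\lambda_j(1)\ge(\log n)/K_0$. A suitable $\Lambda=\Lambda(d,k)$ makes the probability at most $n^{-4}$, and there are at most $K_0n$ pairs $(i,j)$. Outside an event of probability at most $K_0n^{-3}$, therefore,

$$(z^2)_{(i)}\le\Lambda\lambda_j(i)\qquad\text{for all }i\text{ and }j.\tag{20}$$

In particular, $z_B^2\le K_0\log n$. As $|B|\ge\log^2n/(K_0n)$, it follows that $|\hat\pi_B-\pi_B|\le(\pi_B+|B|)/2$ for $n\ge n_0$. This proves (i).

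Now put $y_B=n(\pi_B-\tilde\pi_B)^2/(\pi_B+|B|)$. By (10),

$$y_B\le K_0(\log n)\,\pi_B/\ell_B .$$

The uniform margins of $c$ give $\pi_B\le\min_l|B_l^\circ|\le2\ell_B$, so that $y_B\le K_0\log n$. In addition, $\sum_B\pi_B\le1$ and $\ell_B\ge2\eta2^{-j}$, so that $\sum_By_B\le K_02^j\log n$. Hence the $i$th largest $y_B$ satisfies

$$y_{(i)}\le K_0(\log n)\min(1,2^j/i).$$

If $i\le2^{3j/2}$, then $\lambda_j(i)\ge(j/2)\log2\ge(\log n)/K_0$, because $d\ge2$ and $j\ge j_0$. If $i>2^{3j/2}$, then $y_{(i)}\le K_02^{-j_0/2}\log n\le K_0$. In both cases, $y_{(i)}\le K_0\lambda_j(i)$.

Finally, $\zeta_B\le6z_B^2+2y_B$, whence

$$\zeta_{(i)}\le6(z^2)_{(\lceil i/2\rceil)}+2y_{(\lceil i/2\rceil)}.$$

Together with (20), this proves (ii). ∎

### A.3 Proof of Theorem 1

All the densities below are obtained in the same way. Suppose that $g=\sum_{j\ge0}g_j\ge-K$, where each $g_j$ is smooth, has vanishing univariate margins, and satisfies

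$$\|\partial^\alpha g_j\|_p\le K2^{j(|\alpha|-s)},\qquad|\alpha|\le k.\tag{21}$$

Then $\|g\|_p\le K$ and

$$\omega_k(g,t)_p\le K\sum_j2^{-js}\min\{1,(2^jt)^k\}\le Kt^s .$$

Hence $1+\epsilon g\in\mathcal C^s_p(M)$ for all small enough $\epsilon>0$, the threshold depending only on $d,k,s,p,M$.

Fix an infinitely differentiable probability density $\beta$ with compact support in $(0,1/2)$. Note that $\|\beta\|_2^2\ge2$ and $\|\beta\|_\infty\ge2$.

The jump intervals of $F_1$ are the nonempty intervals $(F_1(x-),F_1(x))$, and $F_1$ takes no value in them. It follows that two copula densities give the same distribution (1) if their difference

- vanishes when $u_1$ is outside the jump intervals, and
- has zero integral in $u_1$ over each of them.

In part (a), one may assume that $\rho(F)>0$ and that the maximum defining it is attained by $F_1$.

#### A.3.1 Part (a): Case where $p\ge2$

For each $j$ such that $w_j=w_{1j}>0$, put

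$$a_j=2^{-js}w_j^{-1/p},\qquad A_j=\max(1,a_j)^{p'},\qquad f_j(v)=\min(1,a_j)\{A_j\beta(A_jv)-1\}.$$

Since $w_j>2^{-j-1}$ and $p'\le p$, one has $1\le A_j\le2^{j+1}$. Also define

$$h_j^+(v)=\sum\beta\Big(\frac{v-z}m\Big),\qquad h_j^-(v)=\sum\beta\Big(\frac{v-z}m-\frac12\Big),$$

the sums being over the jump intervals $(z,z+m)$ of $F_1$ with $2^{-j-1}<m\le2^{-j}$. Both functions have integral $w_j$. Set

$$g_j^\pm(u)=\{h_j^\pm(u_1)-w_j\}f_j(u_2),\qquad c_\pm=1+\epsilon\sum_jg_j^\pm .$$

Each factor of $g_j^\pm$ integrates to zero, so its univariate margins vanish. For $0\le i\le k$, the derivatives of order $i$ satisfy

$$\|(h_j^\pm-w_j)^{(i)}\|_p\le K2^{ji}w_j^{1/p},\qquad\|f_j^{(i)}\|_p\le K\min(1,a_j)A_j^{i+1/p'}\le K2^{ji}a_j .$$

This gives (21). Furthermore,

$$g_j^\pm\ge-h_j^\pm-\|\beta\|_\infty w_jA_j .$$

The functions $h_j^\pm$ have disjoint supports, and

$$\sum_jw_jA_j\le\sum_jw_j(1+a_j^2)\le1+\sum_j2^{-2js}.$$

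So $\sum_jg_j^\pm\ge-K$, and $c_\pm\in\mathcal C^s_p(M)$.

The difference $c_+-c_-=\epsilon\sum_j(h_j^+-h_j^-)(u_1)f_j(u_2)$ has the two properties listed above. As $A_j\|\beta\|_2^2-1\ge A_j$,

$$\|c_+-c_-\|_2^2\ge\epsilon^2\sum_jw_j\min(1,a_j)^2A_j=\epsilon^2\sum_jw_j\min(a_j^2,a_j^{p'})=\epsilon^2\rho(F).$$

#### A.3.2 Part (a): Case where $p<2$

The following construction will also be used with $p=\infty$. Given an interval $(z,z+m)\subset[0,1]$, put

$$b_+(v)=\beta\{(v-z)/m\},\qquad b_-(v)=b_+(v-m/2).$$

Take $b_1=b_\pm$ and $b_l(v)=\beta(v/m)$ for $l\ge2$, and define

$$c_\pm(u)=1+\epsilon m^{s-d/p}\Big\{\prod_lb_l(u_l)-m^{d-1}\sum_lb_l(u_l)+(d-1)m^d\Big\}.\tag{22}$$

Each $b_l$ has integral $m$, so the function in braces has vanishing univariate margins. It is at least $-Km^{d-1}$, and $s-d/p+d-1>0$. Its derivatives of order $i\le k$ have $L^p$ norm at most $Km^{d/p-i}$, because $d-1+1/p\ge d/p$. Thus (21) holds with a single term, for which $2^{-j}\asymp m$, and $c_\pm\in\mathcal C^s_p(M)$.

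The difference is

$$(c_+-c_-)(u)=\epsilon m^{s-d/p}(b_+-b_-)(u_1)\Big\{\prod_{l\ge2}b_l(u_l)-m^{d-1}\Big\}.$$

The lower bounds on $\|\beta\|_2$ and $\|\beta\|_\infty$ give

$$\|c_+-c_-\|_2^2\ge\epsilon^2m^{2s^*}\quad(p<2),\qquad\|c_+-c_-\|_\infty\ge\epsilon m^s\quad(p=\infty).\tag{23}$$

To prove (a), take for $(z,z+m)$ a longest jump interval of $F_1$.

#### A.3.3 Part (b)

By (a), every estimator has risk at least $\|c_+-c_-\|_2^2/4\ge\rho(F)/K$ at one of $c_\pm$.

For the other term, one may suppose that the $U_i$ are observed, since the $X_i$ are functions of them. Let $h=2^{-j^*}$ and $\psi=\beta-\beta(\cdot-1/2)$. Consider

$$c_\omega(u)=1+\epsilon h^s\sum_z\omega_z\prod_l\psi(u_l/h-z_l),\qquad\omega_z\in\{0,1\},\tag{24}$$

where $z$ ranges over $\{0,\dots,1/h-1\}^d$. For small $\epsilon$, these functions lie in $\mathcal C^s_p(M)$ and are at least $1/2$.

Changing one $\omega_z$ moves $c_\omega$ by a squared distance $\epsilon^2h^{2s+d}\|\psi\|_2^{2d}$. The Kullback divergence between the two corresponding samples is at most $Kn\epsilon^2h^{2s+d}\le K\epsilon^2$. The perturbations have disjoint supports, so Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk from below by $h^{-d}h^{2s+d}/K$. This is of order $n^{-2s/(2s+d)}$.

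#### A.3.4 Part (c)

Use (22) with $z=1/4$ and $m=n^{-1/2}/8$. Let $\tau$ be the increasing bijection of $[0,1]$ that equals $v+m/2$ on $[1/4,3/4]$ and is affine on each of the two remaining intervals. Its slopes there are $1\pm2m$. Put $F_1'=\tau\circ F_1$ and $F_l'=F_l$ for $l\ge2$. These margins have the required properties.

One has $b_-\circ\tau=b_+$. So if $U$ has density $c_-$, then $U'=(\tau^{-1}(U_1),U_2,\dots,U_d)$ has density $c_+(u)\tau'(u_1)$. An observation from the model $(c_-,F')$ is obtained by applying the maps $F_l^{-1}$ to the coordinates of $U'$. An observation from $(c_+,F)$ is obtained by applying the same maps to a vector with density $c_+$.

Since $c_+$ has uniform margins, the Kullback divergence between the two samples is at most

$$n\int_0^1\tau'\log\tau'\le n\int_0^1(\tau'-1)^2=2nm^2=1/32 .$$

The two-point bound (Tsybakov, 2009, Theorem 2.2) and (23) give a risk of at least $m^{2s^*}/K$, which is of order $n^{-s^*}$. ∎

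### A.4 Proof of Theorem 3

For the lower bound, apply (22) with $p=\infty$ to a jump interval of length $m_F$, if $m_F>0$. The two densities give the same distribution (1), and by (23) they differ by at least $\epsilon m_F^s$ at some point. Next, two neighboring densities in (24) differ by at least $\epsilon h^s$ at some point, and their samples have bounded Kullback divergence. The two-point bound, applied to each pair, gives the two terms.

For the upper bound, write $j=j^*$. One may assume that $n\ge n_0$ and $j\le J$. Since $\|\hat c_j\|_\infty\le K_0n$, the complement of $\Omega$ contributes at most $K/n$. If $\Omega$ occurs and the procedure stops at Step 1, then $m_F\ge\eta$ and the squared error is at most $M^2\le Km_F^{2s}$.

In the remaining case, let $R\in\mathcal R_j$ contain $u$, and let $2^{-i}$ be its longest side. Then $P_ic$ is a polynomial on $R$. Either $i=j$, or $2^{-i}\le K_0m_F$ by (12). From (P2) and (4),

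$$|Q_jc(u)-c(u)|\le K\|c-P_ic\|_\infty\le K(2^{-js}+m_F^s).$$

Moreover,

$$|\hat c_j(u)-Q_jc(u)|\le\frac{K_0}{|R|}\sum_{B\in\mathcal B_j,\ B\subset R}\Big\{|\hat\pi_B-\pi_B|+|\pi_B-\tilde\pi_B|+\int_B|c\circ T-c|\Big\}.$$

As $c$ is bounded, $\pi_B\le K|R|$. Choose $\sigma$ with $2s/(2s+d)<\sigma<\min(1,s)$. The three terms contribute to the conditional second moment as follows:

1. at most $K/(n|R|)\le K2^{jd}/n$, by the binomial variance;
2. at most $K2^j\log n/n$, by (10);
3. at most $K\delta^{2\sigma}$, by the Hölder continuity of $c$.

Since $d\ge2$, each of these is at most $Kn^{-2s/(2s+d)}$, uniformly in $u$. ∎
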